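# Cascaded Targeted Regularization and the Doubly Exponential Limit of End-to-End Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional targeted regularization estimates the average dose-response function (ADRF) by minimizing one loss over all parameters. Joint training lets the outcome distort the fitted propensity. The existing remedy, a vanishing regularization weight, makes the loss ill-conditioned. We ask how small the population bias can be for any single loss with $d$ parameters whose smoothness, quadratic growth, data sensitivity and readout are controlled by a constant $\kappa$. For a density head with one ReLU neuron and $\kappa\ge Cd$, the optimal bias is $\kappa^{-e^{\Theta(d)}}$. With $\kappa=\log n$, therefore, $\Theta(\log\log n)$ parameters are necessary and sufficient for polynomially small bias. The lower bound allows nonconvex losses and non-unique minimizers. The upper bound comes from a cascade that cubes the bias at every stage. For smooth networks of fixed size with a locally strongly convex base risk, the cascade estimates a twice differentiable ADRF at rate $n^{-2/5}$ when either network is correct, using a fixed weight and a bounded condition number.

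## 1 Introduction

Doubly robust estimators of the ADRF are usually built in two stages. One fits an outcome model and a propensity model, freezes them, and then computes a correction (Kennedy et al., 2017). Targeted regularization merges the stages into one training objective (Shi et al., 2019). Nie et al. (2021) extended it to continuous treatments under the name functional targeted regularization (FTR).

Merging the stages has a cost. When the outcome model is wrong, the regularizer pulls the fitted propensity away from the truth. For this reason Nie et al. let its weight $\beta_n$ tend to zero. The remaining bias can be of exact order $\beta_n$ (Proposition 1), so a polynomial rate requires an objective that is polynomially flat in the directions that determine the answer. This raises the question of how much better a different loss could do.

Our first contribution is *cascaded targeted regularization*. It trains $k+1$ copies of the network under one loss with a fixed small weight $\beta$. If the base risk is smooth and strongly convex on the region searched, so is the cascade, with a condition number independent of $k$. It reproduces the two-stage estimator up to an error $O(\beta^{3^k})$.

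Our second contribution shows that this doubly exponential decay cannot be improved, except in the base of the inner exponential. We use the density head of Nie et al. with a single ReLU neuron. Let $b^*(d,\kappa)$ be the least worst-case population bias among all $\kappa$-regular procedures (Assumption 1) with at most $d$ parameters. For $d\ge2$, $\kappa\ge Cd$ and constants $A,C$, we prove
$$
\kappa^{-A\cdot74^{\,d+1}}\ \le\ b^*(d,\kappa)\ \le\ \kappa^{-3^{\lfloor (d-2)/3\rfloor}/6}.\tag{1}
$$
The lower bound only counts directions in which the loss responds to the outcome. It therefore cannot be evaded by adding spline coefficients to the perturbation in FTR.

These are limits on minimizing a single loss. A two-stage estimator solves the same example with two parameters and no population bias.

**Notation.** We write $Pf=\int f\,dP$ and use $P_n$ for the empirical measure. The Euclidean and Frobenius norms are $|\cdot|$. For a linear map, $\|\cdot\|$ is the operator norm and $\sigma_r$ is the $r$-th largest singular value. Constants $C$ may change from line to line, and $a\asymp b$ means that $a/b$ is bounded above and away from zero.

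## 2 Problem Statement and Background

We observe i.i.d. copies of $O=(X,T,Y)$ with treatment $T\in[0,1]$. Let $\pi(t\mid x)$ be the conditional density of $T$ and let $\mu(t,x)=\mathbb E(Y\mid T=t,X=x)$. Under overlap and unconfoundedness, the ADRF is $\psi(t)=\mathbb E\,\mu(t,X)$. Given networks $\mu_w,\pi_w$, FTR minimizes the average of
$$
(y-\mu_w)^2-\alpha\log\pi_w+\beta\big(y-\mu_w-\epsilon(t)/\pi_w\big)^2\tag{2}
$$
over $(w,\epsilon)$. It then averages $\mu_w+\epsilon/\pi_w$ over the covariates.

More generally, an *end-to-end procedure* consists of an integrable loss $\ell(\theta;o)$ on an open convex subset $\Theta$ of a Euclidean space and a readout $g(\theta,P_{X,T})\in L^2[0,1]$. The readout may use the entire law of $(X,T)$. As in FTR, outcomes reach it only through the trained parameters. Write $R_P(\theta)=P\ell(\theta;\cdot)$ and $\Theta_P=\arg\min R_P$. The *bias* over a family $\mathcal D$ is
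$$
b=\sup_{P\in\mathcal D}\ \sup_{\theta\in\Theta_P}\|g(\theta,P_{X,T})-\psi_P\|_{L^2}.
$$

**A test family.** Let $X$ be uniform on $[0,1]$. Take the density head of Nie et al., which interpolates a softmax linearly and normalizes it. Use the grid $\{0,\frac12,1\}$ and logits $(z,z,0)$, where
$$
z=z_\gamma(x)=(x-\gamma)_+\quad\text{(ReLU head)}\qquad\text{or}\qquad z=z_\gamma(x)=\gamma x\quad\text{(linear head)}.
$$
For $\gamma\in(0,1)$ the resulting density satisfies $0.4\le\pi_\gamma\le1.2$, and
$$
1/\pi_\gamma(t\mid x)=H_\gamma(x):=\tfrac14\big(3+e^{-z_\gamma(x)}\big)\qquad\text{for }t\le\tfrac12.
$$

Fix a smooth function $\omega\ge0$ supported in $(0,\frac12)$ with maximum $1$. Let $\mathcal H=H_0^1(0,1)$ with norm $\|v\|=\|v'\|_{L^2}$, so that $\|v\|_\infty\le\|v\|/2$. We identify a pair $(\gamma,v)$ with the law that has density
$$
\pi_\gamma(t\mid x)+y\,\omega(t)v(x)
$$
with respect to the uniform distribution on $[0,1]^2\times\{-1,1\}$. Its propensity is $\pi_\gamma$, and its ADRF is
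$$
\psi(t)=\omega(t)\int_0^1 vH_\gamma\,dx=\omega(t)\,\langle h_\gamma,v\rangle .
$$
Here $h_\gamma\in\mathcal H$ represents the functional $v\mapsto\int vH_\gamma$, and $\|h_\gamma\|\le\frac12$.

Put $\delta\big((\gamma,v),(\tilde\gamma,\tilde v)\big)=|\gamma-\tilde\gamma|+\|v-\tilde v\|$. For $a\le\frac14$, let $\mathcal D_a$ be the open $\delta$-ball of radius $a$ around $(\frac12,0)$. The propensity model is correct throughout $\mathcal D_a$, so an exactly doubly robust procedure would have zero bias there.

**Assumption 1** ($\kappa$-regularity on $\mathcal D_a$). For all $P,Q\in\mathcal D_a$ and $\theta\in\Theta$:

(a) $R_P$ has a $\kappa$-Lipschitz gradient.

(b) Some $\theta'\in\Theta_P$ satisfies $|\theta-\theta'|^2\le\kappa\,\big(R_P(\theta)-R_P(\theta')\big)$.

(c) $|\nabla R_P(\theta)-\nabla R_Q(\theta)|\le\kappa\,\delta(P,Q)$.

(d) $g(\cdot,P_{X,T})$ is $\kappa$-Lipschitz.

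**Remark 1.** Conditions (a) and (b) are smoothness and quadratic growth. They concern only the population risk, and require neither convexity nor a unique minimizer. Condition (c) holds if per-sample gradients are bounded by $\kappa$, because $\delta$ dominates the sup distance between densities. Condition (d) prevents a vanishing weight from being hidden by rescaling a parameter.

FTR itself has the following bias on this family.

**Proposition 1.** *For either head, minimize the expectation of (2) with $\alpha=1$ and $\mu_w\equiv0$ over $w\in[\frac18,\frac78]$ and $\epsilon\in L^2[0,1]$. There is a $P\in\mathcal D_{1/4}$ at which the error of the readout is $\asymp\beta$ as $\beta\to0$.*

## 3 Cascaded Targeted Regularization

### 3.1 The Loss

Let $w\in W\subset\mathbb R^p$ collect the network weights, with $W$ open and convex. Let $\ell_0(w;o)$ be a base loss, such as the first two terms of (2), and let $s(w;o)\in\mathbb R^K$ be a score. For a population or empirical measure $P$, write $R_0=P\ell_0$ and $f=Ps$. The two-stage answer is $f(w^*)$, where $w^*$ minimizes $R_0$.

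**Assumption 2.** For some $M\ge1$:

(i) $R_0$ is 1-strongly convex on $W$ with an $M$-Lipschitz gradient. It has a minimizer $w^*$, and $W$ contains the closed ball of radius $1/M$ around $w^*$.

(ii) On the $1/M$-neighborhood of $W$, we have $|f|\le M$ and $\|Df\|\le M$, and $Df$ is $M$-Lipschitz.

A loss that fits $f(w)$ exerts a force on $w$ equal to the fitted quantity times its derivative. Suppose one copy $w_j$ is already within $\Delta$ of $w^*$. The next copy only needs to fit the first-order Taylor remainder of $f$ around $w_j$. This remainder has size $\Delta^2$ and derivative of size $\Delta$, so the next copy is displaced by only $\Delta^3$. The difficulty is that the slope in the Taylor expansion must be learned by the same loss, without spoiling its conditioning.

The parameters are copies $w_0,\dots,w_k\in W$, vectors $a_0,\dots,a_k\in\mathbb R^K$ and matrices $B_0,\dots,B_{k-1}\in\mathbb R^{K\times p}$, with $|a_j|<1$ and $|B_j|<1$. Set $\Delta_j=\beta^{3^j}$ and $u_j=w_{j+1}-w_j$. Let $D_js(w)$ be the matrix with columns $s(w+\Delta_je_i)-s(w)$, $i\le p$. Fix a smooth cutoff $\chi$ equal to $1$ on $[0,4]$ and $0$ on $[5,\infty)$, and put
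$$
c_j=\chi\!\left(\frac{|a_{j+1}|^2+|B_j|^2+|u_j|^2}{\Delta_j^2}\right)\frac{B_ju_j}{\Delta_j}.
$$
With the convention $s(w_{-1})=0$, the loss is
$$
\begin{aligned}
\ell={}&\sum_{j=0}^k\Big[\ell_0(w_j)+\tfrac12|a_j|^2-\beta^2\langle a_j,\,s(w_j)-s(w_{j-1})\rangle\Big]\\
&+\sum_{j=0}^{k-1}\Big[\tfrac12|B_j|^2-\beta\langle B_j,D_js(w_j)\rangle+\beta\langle a_{j+1},c_j\rangle\Big],
\end{aligned}\tag{3}
$$
and the readout is $g=\beta^{-2}\big(\sum_ja_j+\beta\sum_jc_j\big)$.

### 3.2 Bias and Conditioning

**Theorem 1.** *Under Assumption 2, there are $\beta_0\in(0,1/e)$ and $C$, depending only on $M$ and $p$, such that the following hold for all $0<\beta\le\beta_0$ and all $k$ and $K$.*

1. *$P\ell$ is $\frac12$-strongly convex with an $(M+1)$-Lipschitz gradient.*
2. *$g$ is $C\beta^{-2}\sqrt{k+1}$-Lipschitz.*
3. *$P\ell$ has a unique minimizer $\theta^*$, and $|g(\theta^*)-f(w^*)|\le M\beta^{3^k}$.*

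**Remark 2.** The steps $\Delta_j$ become very small, and the third derivatives of (3) are not bounded uniformly in $k$. The smoothness and curvature constants, which govern gradient methods, are uniform in $k$.

### 3.3 Inferring the Whole ADRF

Let $\varphi(t)\in\mathbb R^K$ be an $L^2$-orthonormal basis of splines with equally spaced knots and fixed degree at least one. Use the doubly robust score
$$
s(w;o)=\varphi(t)\frac{y-\mu_w(t,x)}{\pi_w(t\mid x)}+\int_0^1\varphi(t')\mu_w(t',x)\,dt'.
$$

**Assumption 3.**

(i) $Y$, $\pi$, $1/\pi$ and $\psi''$ are bounded.

(ii) The networks do not depend on $n$, and $W$ is bounded. On a neighborhood of $\overline W$, the functions $\mu_w$, $1/\pi_w$ and $\ell_0$ are twice continuously differentiable in $w$, with values and derivatives bounded uniformly in $o$.

(iii) $\nabla^2P\ell_0\succeq2I$ on $W$, and $P\ell_0$ has a minimizer $w^*\in W$.

(iv) Either $\mu_{w^*}=\mu$ or $\pi_{w^*}=\pi$.

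**Theorem 2.** *Under Assumption 3, fix a sufficiently small $\beta>0$, and take $K\asymp n^{1/5}$ and $k=\lceil\log_3\log n\rceil$. With probability tending to one, $P_n\ell$ is strongly convex with bounded condition number and has a unique minimizer $\hat\theta$. The estimator $\hat\psi=\varphi^\top g(\hat\theta)$ satisfies*
$$
\|\hat\psi-\psi\|_{L^2}=O_p(n^{-2/5}).
$$

**Remark 3.** After rescaling $\ell_0$, condition (iii) holds on a small ball around any nondegenerate minimum. Conditions (ii) and (iii) are more restrictive than the Rademacher complexity conditions of Nie et al., whose bound is $n^{-1/3}\sqrt{\log n}$ plus a product of nuisance errors. The rate $n^{-2/5}$ is familiar for two-stage estimators. Theorem 2 shows that a single well-conditioned loss attains it.

## 4 A Lower Bound for Every Regular Loss

### 4.1 The Outcome Rank

On the test family, every risk is affine in $v$:
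$$
R_{(\gamma,v)}(\theta)=R_{(\gamma,0)}(\theta)+\langle v,L(\theta)\rangle,
$$
where $L(\theta)\in\mathcal H$ does not depend on $\gamma$ and is defined by
$$
\langle v,L(\theta)\rangle=\tfrac12\iint\omega(t)v(x)\big[\ell(\theta;x,t,1)-\ell(\theta;x,t,-1)\big]\,dx\,dt.
$$
Under Assumption 1, $L$ has a derivative $J$. We call $\max_\theta\operatorname{rank}J(\theta)$ the *outcome rank*. It is at most the number of parameters and can be much smaller. For (2) with $\mu_w\equiv0$, we have $L=-2\beta\big(\int\epsilon\omega\big)h_w$. The rank is then at most two, however many basis functions $\epsilon$ has.

**Theorem 3.** *There is a constant $A$, depending only on $\omega$, with the following property. Let $\kappa\ge4$, and let an end-to-end procedure be $\kappa$-regular on $\mathcal D_{1/\kappa}$ with outcome rank at most $d$. Then its bias over $\mathcal D_{1/\kappa}$ satisfies*
$$
b\ge\kappa^{-A\cdot74^{\,d+1}}\quad\text{for the ReLU head},\qquad b\ge\kappa^{-A\cdot60^{\,d+1}(d+1)!}\quad\text{for the linear head}.
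$$

The idea is as follows. Small bias forces $h_\gamma$ to lie near the leading singular space of $J$. Near some distribution, the at most $d$ nonzero singular values must skip one of $d+1$ doubly exponentially decreasing scales. There, a change in $\gamma$ can be offset by a change in $v$ that leaves the leading singular space almost unchanged. A single subspace of dimension at most $d$ must then approximate a whole arc of the curve $\gamma\mapsto h_\gamma$, and it can do so only to limited accuracy.

### 4.2 The Optimal Bias

Let $b^*(d,\kappa)$ be the infimum of the bias over $\mathcal D_{1/4}$ among procedures that are $\kappa$-regular there and have at most $d$ parameters.

**Corollary 1.** *For the ReLU head, there is a constant $C$ such that (1) holds for all $d\ge2$ and $\kappa\ge Cd$. In particular, fix $a>0$ and let $\log n\le\kappa_n\le\exp\sqrt{\log n}$. Then*
$$
\min\{d:\ b^*(d,\kappa_n)\le n^{-a}\}\asymp\log\log n .
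$$
*For the linear head, this minimum lies between constant multiples of $\log\log n/\log\log\log n$ and $\log\log n$.*

For either head, Theorem 3 also shows that a procedure of bounded outcome rank can have bias $n^{-a}$ only if $\kappa$ grows as a power of $n$. In this sense, no regular loss of bounded rank avoids the ill-conditioning that a vanishing $\beta_n$ introduces.

**Remark 4.** The bias carries over to samples. Suppose the population minimizer $\theta_P$ is unique, and the empirical risk and readout are uniformly within $\xi_n$ of their population versions. Assumption 1(b) gives $|\hat\theta-\theta_P|^2\le2\kappa\xi_n$. The estimation error therefore differs from the population error at $P$ by at most $\kappa\sqrt{2\kappa\xi_n}+\xi_n$.

## 5 Related Work

**Targeted Regularization and Feedback.** The closest work is Nie et al. (2021), who warned that the fixed weight of Shi et al. (2019) may destroy double robustness and proposed $\beta_n\to0$. Li et al. (2025) extend FTR to exponential dispersion families, with the same leading rate. Feedback from outcomes into the propensity is also known from joint Bayesian modeling (Zigler et al., 2013). These papers study particular objectives, whereas Theorem 3 covers every regular one.

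**Rates for Dose-Response Estimation.** Kennedy et al. (2017) and Bonvini and Kennedy (2022) obtain regression rates for multi-stage estimators. The sampling analysis in Theorem 2 is of this standard kind. Our lower bound does not restrict such estimators.

**Elicitation.** Elicitation complexity asks how many parameters a loss needs in order to recover a functional exactly (Lambert et al., 2008; Frongillo and Kash, 2021). Two-stage functionals are called conditionally elicitable in that literature (Emmer et al., 2015; Fissler and Ziegel, 2016). Jia (2026) proves an unbounded gap between identification and identifiable elicitation for central moments. Our question is quantitative: a small weight already gives arbitrarily small bias with few parameters, so accuracy, dimension and conditioning must be treated together. Viewing the optimal loss vector as the gradient of the minimal risk, as we do in Lemma 1, goes back to Savage (1971).

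**Ingredients of the Cascade.** The telescoping sum resembles multilevel Monte Carlo (Giles, 2008). Subtracting a linear term is the idea behind Neyman orthogonalization (Chernozhukov et al., 2018), and the superlinear recursion recalls Newton's method. In the cascade all stages are optimized simultaneously, so the proof must also control the effect of later stages on earlier ones.

## 6 Conclusion

For a one-neuron ReLU density head, the best bias of a regular end-to-end loss decays doubly exponentially in the number of parameters, and a cascade of targeted regularizers attains this decay. We have not determined the base of the inner exponential or the optimal dependence on $p$ and $K$. For the linear head, a factor $\log\log\log n$ remains between our bounds.

## A Appendix

### A.1 On the Bias of FTR

Let $\nu(w)=\int_0^1(2H_w)^{-1}dx$ be the probability that $T\le\frac12$ under $\pi_w$. For the ReLU head, $\nu'(w)=\frac12-2/(3+e^{w-1})<0$. For the linear head, $\nu'>0$. In both cases $|\nu'|\asymp1$ on $[\frac18,\frac78]$.

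*Proof of Proposition 1.* Put $f(w)=\int vH_w$, $m(w)=\int H_w$ and $q(w)=\int H_w^2/H_\gamma$. These functions are continuously differentiable. For fixed $w$, the optimal perturbation is $\epsilon=\omega f/q$, and the readout is $\omega fm/q$. Up to a constant, the profiled risk is
$$
\mathrm{KL}(w)-\beta\|\omega\|_{L^2}^2\,f(w)^2/q(w),
$$
where $\mathrm{KL}(w)$ is the expected divergence from $\pi_\gamma$ to $\pi_w$. We have $\mathrm{KL}(w)\asymp(w-\gamma)^2$. The upper bound holds because the densities are bounded below and Lipschitz in $w$. The lower bound follows from Pinsker's inequality and $|\nu'|\asymp1$.

At $w=\gamma$ we have $q=m$ and $q'=2m'$. With $\zeta=f'-fm'/m$ evaluated at $\gamma$, this gives $(f^2/q)'=2f\zeta/m$ and $(fm/q)'=\zeta$ there. Both $f(\gamma)$ and $\zeta$ are nonzero linear functionals of $v$, since $\partial_\gamma H_\gamma$ is not proportional to $H_\gamma$. Choose $v$ so that neither vanishes.

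Comparison with $w=\gamma$ shows that every minimizer has $|w-\gamma|\le C\beta$. A step of order $\beta$ from $\gamma$ lowers the risk by at least $\beta^2/C$, so also $|w-\gamma|\ge\beta/C$. The readout is exact at $w=\gamma$ and has nonzero derivative there, which proves the claim. ∎

### A.2 Technical Proofs

#### A.2.1 Notations and Definitions

In the lemmas, the procedure satisfies the hypotheses of Theorem 3 and $\mathcal D=\mathcal D_{1/\kappa}$. For $P=(\gamma,v)$, write $P+u=(\gamma,v+u)$. Applying Assumption 1(a) and (c) to $\langle v,L\rangle=R_{(1/2,v)}-R_{(1/2,0)}$ for all $\|v\|<1/\kappa$ gives
$$
\begin{gathered}
\|J(\theta)\|\le\kappa,\qquad\|J(\theta)-J(\theta')\|\le2\kappa^2|\theta-\theta'|,\\
\|L(\theta')-L(\theta)-J(\theta)(\theta'-\theta)\|\le\kappa^2|\theta'-\theta|^2.
\end{gathered}\tag{4}
$$
Given $\theta\in\Theta_P$ and $Q\in\mathcal D$, a *successor* of $\theta$ at $Q$ is a point $\theta'\in\Theta_Q$ supplied by Assumption 1(b) for $R_Q$.

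We take $A$ so large that every factor $C\kappa^j$ with $j\le6$ that occurs in the lower bound is at most $\kappa^A$. Such factors are therefore at most $1/\rho$ whenever $\rho\le\kappa^{-A}$.

#### A.2.2 Useful Lemmas

The first lemma describes how minimizers respond to the distribution.

**Lemma 1.** *Let $P=(\gamma,v)$, $Q$ and $P+u$ lie in $\mathcal D$, and let $\theta\in\Theta_P$.*

*(a) Every successor $\theta'$ at $Q$ satisfies $|\theta-\theta'|\le\kappa^2\delta(P,Q)$.*

*(b) $L$ takes a single value $\Lambda(P)$ on $\Theta_P$, and $\Lambda$ is $\kappa^3$-Lipschitz.*

*(c) $\langle u,\Lambda(P)-\Lambda(P+u)\rangle\ge\kappa^{-3}|J(\theta)^\top u|^2$.*

*(d) If $\|u\|\le1/(2\kappa^3)$, then $\|\omega\|_{L^2}|\langle h_\gamma,u\rangle|\le2b+2\kappa^2|J(\theta)^\top u|$.*

The second lemma turns small bias into a low-dimensional approximation of $h_\gamma$.

**Lemma 2.** *Let $\rho_0=\kappa^{-A}$ and $0<\rho_{r+1}\le\rho_r^{18}$ for $0\le r\le d$. There are $r\le d$, $\gamma_0\in(0.4,0.6)$ and an $r$-dimensional subspace $E\subset\mathcal H$ such that*
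$$
\operatorname{dist}(h_\gamma,E)\le\rho_r^{-10}\big(b+\sqrt{\rho_{r+1}}\big)\qquad\text{whenever }|\gamma-\gamma_0|\le\rho_r^9.
$$

#### A.2.3 Proof of Theorem 1

Here constants depend only on $M$ and $p$, and $\beta<1/M$ is sufficiently small. Write
$$
P\ell=\sum_jR_0(w_j)+\tfrac12\sum_j|a_j|^2+\tfrac12\sum_j|B_j|^2+U.
$$

**Conditioning.** We have $\langle a_{j+1},c_j\rangle=\Delta_j^2\,\Phi\big((a_{j+1},B_j,u_j)/\Delta_j\big)$ for a smooth, compactly supported $\Phi$. The first two derivatives of $\Phi$ have operator norms bounded by absolute constants. Hence the gradient of $\langle a_{j+1},c_j\rangle$ is bounded by $C\Delta_j$ and is $C$-Lipschitz.

Together with Assumption 2(ii), this shows that each term of $U$ has a $C\beta$-Lipschitz gradient. Each block of parameters occurs in a bounded number of terms, so $\nabla U$ is $C\beta$-Lipschitz. This proves part 1. The same scaling shows that each $c_j$ is $C$-Lipschitz, and Cauchy–Schwarz gives part 2.

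**Crude bounds.** Minimize $P\ell$ over the compact set where $|w_j-w^*|\le1/M$, $|a_j|\le\frac12$ and $|B_j|\le\frac12$. In each block, test the first-order optimality inequality at $w^*$ or at $0$. Strong convexity of the separable part gives
$$
|w_j-w^*|\le|\nabla_{w_j}U|,\qquad|a_j|\le|\nabla_{a_j}U|,\qquad|B_j|\le|\nabla_{B_j}U|.
$$
Let $m_j=\max_{i\ge j}|w_i-w^*|$. Since $|D_jf|\le C\Delta_j$,
$$
|a_0|\le C\beta^2,\qquad|a_{j+1}|\le C\beta(m_j+\Delta_j),\qquad|B_j|\le C\beta\Delta_j.\tag{5}
$$
Define $F_j=\nabla_{w_j}\langle a_j,\ \beta c_{j-1}-\beta^2f(w_j)\rangle$, with $c_{-1}=0$. By (5), both $|\nabla_{w_j}U-F_j|$ and $|F_{j+1}|$ are at most $C\beta(m_j+\Delta_j)$. The sequences $m_j$ and $\Delta_j$ are nonincreasing, so
$$
m_j\le|F_j|+C\beta(m_j+\Delta_j).
$$
Thus, for small $\beta$, the bound $|F_j|\le\Delta_j/4$ implies $m_j\le\Delta_j/2$.

**Induction.** We have $|F_0|\le C\beta^4\le\Delta_0/4$. Suppose $m_j\le\Delta_j/2$ for some $j<k$. Then $|u_j|$, $|a_{j+1}|$ and $|B_j|$ are at most $\Delta_j$. The $j$-th cutoff therefore equals one near the minimizer, and the constraints on $a_{j+1}$ and $B_j$ are inactive. With $S_j=B_j/(\beta\Delta_j)$, stationarity in these two blocks reads
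$$
a_{j+1}=\beta^2\big[f(w_{j+1})-f(w_j)-S_ju_j\big],\qquad S_j=\frac{D_jf(w_j)}{\Delta_j}-\frac{a_{j+1}u_j^\top}{\Delta_j^2}.\tag{6}
$$
The second equation gives $|S_j-Df(w_j)|\le C\Delta_j+|a_{j+1}|/\Delta_j$. Substituting into the first gives $|a_{j+1}|\le C\beta^2\Delta_j^2+\beta^2|a_{j+1}|$. Hence
$$
|a_{j+1}|\le C\beta^2\Delta_j^2,\qquad|S_j-Df(w_{j+1})|\le C\Delta_j,
$$
and so
$$
|F_{j+1}|=\beta^2\big|(S_j-Df(w_{j+1}))^\top a_{j+1}\big|\le C\beta^4\Delta_j^3\le\Delta_{j+1}/4.
$$
The constants do not depend on $j$. Therefore $m_j\le\Delta_j/2$ for every $j\le k$.

All constraints are now inactive, so by strong convexity this point is the unique minimizer on $\Theta$. Stationarity in $a_0$ gives $a_0=\beta^2f(w_0)$, and (6) gives $a_{j+1}+\beta c_j=\beta^2\big(f(w_{j+1})-f(w_j)\big)$. The readout telescopes to $f(w_k)$, which is within $M\Delta_k$ of $f(w^*)$. ∎

#### A.2.4 Proof of Theorem 2

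We use two standard facts about splines (de Boor, 2001): $\sup_t|\varphi(t)|^2=O(K)$, and the $L^2$ projection error of $\psi$ is $O(K^{-2})$.

By the uniform law of large numbers for $\nabla^2\ell_0$, the function $P_n\ell_0$ is 1-strongly convex on $W$ with probability tending to one. Its gradient at $w^*$ is $O_p(n^{-1/2})$. With probability tending to one it therefore has a minimizer $\hat w$, and $|\hat w-w^*|=O_p(n^{-1/2})$.

Next, $\mathbb E|(P_n-P)\varphi\varphi^\top|^2=O(K^2/n)$ and $\|P\varphi\varphi^\top\|\le\sup\pi$. Thus $\|P_n\varphi\varphi^\top\|\le C$ with probability tending to one. For any bounded scalar function $\xi$, the Cauchy–Schwarz and Bessel inequalities give
$$
|P_n(\varphi\xi)|\le\|P_n\varphi\varphi^\top\|^{1/2}\|\xi\|_\infty,\qquad\Big|\int\varphi\xi\,dt\Big|\le\|\xi\|_\infty.
$$
These bound $P_ns$ and its first two derivatives independently of $K$. So, with probability tending to one, $P_n$ satisfies Assumption 2 with a fixed $M$. Theorem 1 then gives the conditioning claim and $|g(\hat\theta)-P_ns(\hat w)|\le M/n$.

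By Assumption 3(iv),
$$
Ps(w^*)-\int\varphi\psi\,dt=\mathbb E_X\int\varphi\,\Big(\frac{\pi}{\pi_{w^*}}-1\Big)(\mu-\mu_{w^*})\,dt=0.
$$
Also $P|s(w^*)|^2=O(K)$. It follows that
$$
\|\hat\psi-\psi\|_{L^2}\le M/n+M|\hat w-w^*|+|(P_n-P)s(w^*)|+O(K^{-2})=O_p\big(\sqrt{K/n}+K^{-2}\big).\qquad∎
$$

#### A.2.5 Proof of Theorem 3

In each case we apply Lemma 2 and write $\rho=\rho_r$ and $I=[\gamma_0-\rho^9,\gamma_0+\rho^9]$. Note that $\rho\le\rho_0^{\,r+1}$, so $r+1\le1/\rho$.

**ReLU head.** Take $\rho_{r+1}=\rho_r^{74}$. For smooth $\phi$ with compact support in $(0,1)$, let $v_\phi=4(\phi'-\phi'')$. Since $\int v_\phi=0$,
$$
\langle h_\gamma,v_\phi\rangle=\int_0^\gamma(\phi'-\phi'')\,dx+\int_\gamma^1(\phi'-\phi'')e^{\gamma-x}dx=\big(\phi(\gamma)-\phi'(\gamma)\big)+\phi'(\gamma)=\phi(\gamma).
$$
Place $r+1$ disjoint rescaled copies $\phi_i$ of a fixed bump in $I$, each of height one and width $\rho^{10}$. Then $\|v_{\phi_i}\|\le C\rho^{-25}$.

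Some combination $v=\sum_i\lambda_iv_{\phi_i}$ with $\max_i|\lambda_i|=1$ is orthogonal to $E$. It has $\|v\|\le C\rho^{-26}$, and $|\langle h_\gamma,v\rangle|=1$ at the peak $\gamma$ of one of the bumps. At that point $\operatorname{dist}(h_\gamma,E)\ge\rho^{26}/C\ge2\rho^{27}$. Lemma 2 now gives $b+\rho^{37}\ge2\rho^{37}$. Hence
$$
b\ge\rho^{37}\ge\rho_{d+1}=\kappa^{-A\cdot74^{d+1}}.
$$

**Linear head.** Take $\rho_{r+1}=\rho_r^{60(r+1)}$ and put $m=r+1$. By counting dimensions, there is a $v=x(1-x)q(x)$ with $q=\sum_{j\le m}q_jx^j$ such that $v\perp E$, $\int v=0$ and $\|v\|=1$. Let
$$
F(\gamma)=4\langle h_\gamma,v\rangle=\int_0^1v(x)e^{-\gamma x}dx.
$$
All derivatives of $F$ are bounded by one on $I$.

For polynomials of degree at most $m$ on a fixed interval, the coefficient norm, the sup norm, and the weighted $L^2$ and Sobolev norms used here are equivalent up to factors $C^m$. This follows from Markov's inequality and the Chebyshev expansion. Consequently $\sum_j|q_j|\le C^m$ and
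$$
\sum_{j\le m}(-1)^jq_jF^{(j)}(\gamma_0)=\int_0^1x(1-x)q(x)^2e^{-\gamma_0x}dx\ge C^{-m}.
$$
So $|F^{(j)}(\gamma_0)|\ge C^{-m}$ for some $j\le m$.

Apply the norm equivalence in the variable $(\gamma-\gamma_0)/\rho^9$. The degree-$m$ Taylor polynomial of $F$ at $\gamma_0$ has sup norm at least $C^{-m}\rho^{9m}/m!$ on $I$, while the remainder is at most $\rho^{9m+9}/m!$. Since $C^{-m}\ge\rho_0^m\ge\rho$ and $m!\le\rho^{-m}$, we obtain $\sup_I|F|\ge\rho^{10m+9}$.

Thus $\operatorname{dist}(h_\gamma,E)\ge2\rho^{10m+10}$ somewhere in $I$. Lemma 2 gives $b+\rho^{30m}\ge2\rho^{10m+20}\ge2\rho^{30m}$. Hence
$$
b\ge\rho^{30m}\ge\rho_{d+1}=\kappa^{-A\cdot60^{d+1}(d+1)!}.\qquad∎
$$

#### A.2.6 Proof of Corollary 1

The lower bounds follow from Theorem 3. For the upper bound, which holds for both heads, take $p=K=1$, $W=(\frac18,\frac78)$ and
$$
\ell_0(w;o)=\lambda\Big(\int_{1/2}^w\nu-w\,\mathbf 1\{t\le\tfrac12\}\Big),\qquad s(w;o)=\frac{y\,\omega(t)H_w(x)}{\|\omega\|_{L^2}^2}.
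$$
Here $\nu$ is as in A.1, and the constant $\lambda$ is chosen so that $\lambda\nu'\ge1$ on $W$. Then $R_0'(w)=\lambda(\nu(w)-\nu(\gamma))$, so $w^*=\gamma$. Moreover $f(w)=\langle h_w,v\rangle$.

For the ReLU head, $f'(w)=\frac14\int_w^1v(x)e^{w-x}dx$, which is Lipschitz because $v$ is bounded. For the linear head, $f$ is smooth. Assumption 2 therefore holds with a single $M$ on all of $\mathcal D_{1/4}$.

Use the cascade with $k=\lfloor(d-2)/3\rfloor$, weight $\beta=\kappa^{-1/5}$ and readout $g(\theta)\,\omega$. It has $3k+2\le d$ parameters. Between $P$ and $Q$, the functions $R_0'$, $f$ and $f'$ change by at most $C\delta(P,Q)$. So Assumption 1(c) holds with constant $C\sqrt d$.

By Theorem 1, all of Assumption 1 holds with constant $C\sqrt d\,\kappa^{2/5}$, and the bias is at most $M\kappa^{-3^k/5}$. If $\kappa$ exceeds a sufficiently large multiple of $d$, then $\beta\le\beta_0$, the regularity constant is at most $\kappa$, and the bias is at most $\kappa^{-3^k/6}$. This proves (1). The statements about the least $d$ follow by taking logarithms twice. ∎

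#### A.2.7 Proof of Lemma 1

Since $\theta$ minimizes $R_P$, a successor $\theta'$ at $Q$ satisfies
$$
\kappa^{-1}|\theta-\theta'|^2\le R_Q(\theta)-R_Q(\theta')\le(R_Q-R_P)(\theta)-(R_Q-R_P)(\theta').\tag{7}
$$

(a) By Assumption 1(c), the right side of (7) is at most $\kappa\,\delta(P,Q)|\theta-\theta'|$.

(b) Let $\tilde\theta\in\Theta_P$ and $u\in\mathcal H$. For small $\lambda>0$, let $\theta_\lambda$ be a successor of $\theta$ at $P+\lambda u$. The inequalities $R_{P+\lambda u}(\theta_\lambda)\le R_{P+\lambda u}(\tilde\theta)$ and $R_P(\theta_\lambda)\ge R_P(\tilde\theta)$ give $\langle u,L(\theta_\lambda)-L(\tilde\theta)\rangle\le0$. By (a), $\theta_\lambda\to\theta$ as $\lambda\to0$. Since $u$ is arbitrary, $L(\theta)=L(\tilde\theta)$. The Lipschitz bound follows from (a) and (4).

(c) For $Q=P+u$, the right side of (7) equals $\langle u,\Lambda(P)-\Lambda(Q)\rangle$. Minimizers are stationary because $\Theta$ is open. Therefore
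$$
|J(\theta)^\top u|=|\nabla R_Q(\theta)-\nabla R_Q(\theta')|\le\kappa|\theta-\theta'|,
$$
and (7) gives the claim.

(d) By (4) and (7) with $Q=P+u$,
$$
\kappa^{-1}|\theta-\theta'|^2\le|J(\theta)^\top u|\,|\theta-\theta'|+\kappa^2\|u\|\,|\theta-\theta'|^2.
$$
Hence $|\theta-\theta'|\le2\kappa|J(\theta)^\top u|$. The laws $P$ and $Q$ share the same $(X,T)$ marginal, and so the same readout map. Thus $\|\psi_Q-\psi_P\|_{L^2}\le2b+\kappa|\theta-\theta'|$, while $\psi_Q-\psi_P=\langle h_\gamma,u\rangle\,\omega$. ∎

#### A.2.8 Proof of Lemma 2

**Finding a spectral gap.** Start with $r=0$, $P_0=(\frac12,0)$ and any $\theta_0\in\Theta_{P_0}$. Suppose there are $P$ with $\delta(P,P_0)\le\rho_r$ and $\theta\in\Theta_P$ with $\sigma_{r+1}(J(\theta))\ge\rho_{r+1}$. Then replace $(r,P_0,\theta_0)$ by $(r+1,P,\theta)$ and repeat. The rank bound forces this process to stop at some $r\le d$.

Write $P_0=(\gamma_0,v_0)$, $\rho=\rho_r$, $\tau=\rho_{r+1}$ and $J_0=J(\theta_0)$. Then $\sigma_r(J_0)\ge\rho$ if $r\ge1$, and
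$$
\sigma_{r+1}(J(\theta))<\tau\qquad\text{for all }\theta\in\Theta_P\text{ with }\delta(P,P_0)\le\rho.
$$
The point $P_0$ is within $2\rho_0$ of the center of $\mathcal D$. Every law used below is within $3\rho_0+1/(2\kappa^3)$ of the center, and so lies in $\mathcal D$.

Let $E$ be the span of the top $r$ left singular vectors of $J_0$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $E$ and $E^\perp$. If $r=0$, then $E=\{0\}$ and the maps $G_P$ below are zero.

**Approximate tangent spaces.** For $\delta(P,P_0)\le\rho^3$, let $J_P$ be the value of $J$ at a successor of $\theta_0$ at $P$. By (4) and Lemma 1(a), $\|J_P-J_0\|\le2\kappa^4\rho^3\le\rho/8$.

Let $\tilde J$ be a best rank-$r$ approximation of $J_P$. Then $\|\tilde J-J_P\|\le\tau\le\rho/8$. It follows that $\Pi\tilde J$ maps onto $E$ with $r$-th singular value at least $3\rho/4$, and that $\|\Pi^\perp\tilde J\|\le3\rho/8$. The maps $\Pi\tilde J$ and $\tilde J$ have the same rank and hence the same kernel. So there is a linear map $G_P:E\to E^\perp$ with
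$$
\Pi^\perp\tilde J=G_P\Pi\tilde J,\qquad\|G_P\|\le1,\qquad G_{P_0}=0.
$$
The operator $N_P=\Pi^\perp-G_P\Pi$ satisfies $\|N_P\|\le2$ and $\|N_PJ_P\|\le2\tau$. By (4) and Lemma 1(a,b), for every $Q\in\mathcal D$ and $\delta=\delta(P,Q)$,
$$
\|N_P(\Lambda(Q)-\Lambda(P))\|\le2\kappa^2\tau\delta+2\kappa^6\delta^2\le\rho^{-1}(\tau\delta+\delta^2).\tag{8}
$$
Next apply Lemma 1(d) with $u=N_P^\top\xi/(4\kappa^3)$, where $\xi$ ranges over unit vectors. For $P=(\gamma,v)$ this gives
$$
\|N_Ph_\gamma\|\le\frac{8\kappa^3b+4\kappa^2\tau}{\|\omega\|_{L^2}}\le\rho^{-1}(b+\tau).\tag{9}
$$

**Offsetting a change in $\gamma$.** Let $|\gamma-\gamma_0|\le\rho^9$, and let $\eta\in E$ satisfy $\|\eta\|\le\rho^9$. On the ball $\{e\in E:\|e\|\le\rho^4\}$, define the continuous map
$$
V(e)=\eta-\Pi\big[\Lambda(\gamma,v_0+e)-\Lambda(P_0)\big].
$$
We have $|J_P^\top u|\ge\frac78\rho\|u\|$ for $u\in E$. Lemma 1(c) therefore gives
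$$
\langle V(e')-V(e),e'-e\rangle\ge\rho^3\|e'-e\|^2.
$$
Also $\|V(0)\|\le(1+\kappa^3)\rho^9\le\rho^8$. Hence $\langle V(e),e\rangle>0$ on the boundary sphere. By Brouwer's theorem $V$ has a zero $e(\gamma,\eta)$, which is unique by strong monotonicity.

Set $P(\gamma,\eta)=(\gamma,v_0+e(\gamma,\eta))$, so that $P(\gamma_0,0)=P_0$. For two admissible arguments, put $\varsigma=|\gamma-\gamma'|+\|\eta-\eta'\|$. Strong monotonicity and Lemma 1(b) give
$$
\delta\big(P(\gamma,\eta),P(\gamma',\eta')\big)\le(1+\kappa^3\rho^{-3})\varsigma\le\rho^{-4}\varsigma.
$$
Define $Z(\gamma,\eta)=\Pi^\perp\Lambda(P(\gamma,\eta))$. Since $\Pi\Lambda(P(\gamma,\eta))=\Pi\Lambda(P_0)+\eta$, inequality (8) becomes
$$
\big\|Z(\gamma',\eta')-Z(\gamma,\eta)-G_{P(\gamma,\eta)}(\eta'-\eta)\big\|\le\rho^{-5}\tau\varsigma+\rho^{-9}\varsigma^2.\tag{10}
$$

**The tangent space barely turns.** Hold $\eta$ fixed and sum (10) over a partition of the interval between $\gamma_0$ and $\gamma$. The quadratic terms vanish as the mesh tends to zero, which leaves
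$$
\|Z(\gamma,\eta)-Z(\gamma_0,\eta)\|\le\rho^{-5}\tau|\gamma-\gamma_0|\le\tau.\tag{11}
$$
Now take $\|\eta\|=\sqrt\tau$, which is at most $\rho^9$, and let $P=P(\gamma,0)$. Applying (10) at $(\gamma,0)$ and at $(\gamma_0,0)$ gives
$$
\|Z(\gamma,\eta)-Z(\gamma,0)-G_P\eta\|\le2\rho^{-9}\tau,\qquad\|Z(\gamma_0,\eta)-Z(\gamma_0,0)\|\le2\rho^{-9}\tau.
$$
By (11), the two increments of $Z$ differ by at most $2\tau$. Hence $\|G_P\eta\|\le6\rho^{-9}\tau$, that is, $\|G_P\|\le6\rho^{-9}\sqrt\tau$. Combining this with (9) and $\|h_\gamma\|\le\frac12$, we conclude that
$$
\operatorname{dist}(h_\gamma,E)=\|\Pi^\perp h_\gamma\|\le\|N_Ph_\gamma\|+\|G_P\|\,\|h_\gamma\|\le\rho^{-10}\big(b+\sqrt\tau\big).\qquad∎
$$
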